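# Stable Matching: Robustness over Connected Families of Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching is *robust* for a family of instances if it is stable in all of them. For two one-to-one instances in which at most one agent on some side changes preferences, the robust matchings form a lattice, have an integral polytope, and can be found efficiently. For two arbitrary instances the problem is NP-complete.

We show that any number of agents may change, in any correlated way, provided the change can be made gradually. Call a family *connected* if any two of its members are joined, within the family, by steps that change at most one worker or at most one firm. For every connected family of many-to-many instances with substitutable, size-monotone choice functions, the robust matchings form a sublattice and the intersection of the stable matching polytopes is integral. We compute Birkhoff's partial order of this sublattice in polynomial time in three input models:

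- an oracle for possible blocking pairs, together with one member given by preference lists and quotas;
- an explicit list of the members;
- gross substitutes valuations that depend affinely on a parameter in a polytope or ellipsoid, with stability required under every tie-breaking.

Conversely, whenever the robust matchings have the same joins and meets in all members, they are the robust matchings of a connected family. If a step may change two workers and two firms, the existence problem is NP-complete. As an application, we obtain the optimal randomized competitive ratio $\Theta(n)$ for the number of rematchings in a gradually changing one-to-one market.

## 1 Introduction

The theory that began with Gale and Shapley [GS62] rests on three facts. Stable matchings can be computed efficiently, they form a distributive lattice, and they are the vertices of a well-understood polytope. All three concern a single, exactly known preference profile. A clearinghouse usually knows only a range of plausible profiles, and would like a matching that is stable throughout that range.

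Gangam, Mai, Raju and Vazirani [GMRV26] asked which of the three facts survive for two one-to-one instances with $n$ agents per side that differ in the lists of $p$ workers and $q$ firms. All three survive when $(p,q)=(1,n)$. The lattice and the integrality are lost at $(2,2)$, and the existence problem is NP-complete at $(n,n)$ [MO19].

This appears to rule out a common kind of uncertainty. An unknown wage level or commuting cost affects every agent on both sides, and it affects them in a correlated way. However, such a quantity also takes all of its intermediate values. We show that the intermediate instances restore the whole theory.

### 1.1 Our contributions

**Question 1.** *For which families of instances do the robust stable matchings behave like the stable matchings of a single instance?*

Call two instances *adjacent* if at most one worker changes or at most one firm changes. The other side may change arbitrarily. A family is *connected* if adjacency makes it a connected graph. A connected family may be exponentially large, and two of its members may differ at every agent.

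We work in many-to-many markets with substitutable, size-monotone choice functions. These include one-to-one markets, school choice, and markets with matroid constraints. For every connected family we prove the following.

- **Structure.** The robust matchings form a sublattice of the lattice of each member, with the same join and meet (Theorem 1).
- **Geometry.** The intersection of the members' stable matching polytopes is the convex hull of the robust matchings (Theorem 4).
- **Computation.** In each of the three input models in Table 1, Birkhoff's partial order of the robust matchings can be computed in polynomial time (Theorems 3, 5 and 6). This yields worker-optimal, firm-optimal and maximum-weight robust matchings, and enumeration with polynomial delay.

| Family | Computation (P?) | Structure (Lattice?) | Geometry (Integral?) |
|---|---|---|---|
| Connected, given by a conflict oracle and one member with lists and quotas | P [Thm. 3] | Yes [Thm. 1] | Yes [Thm. 4] |
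| Connected, listed explicitly | P [Thm. 5] | Yes [Thm. 1] | Yes [Thm. 4] |
| Gross substitutes valuations, affine over a polytope or ellipsoid, all tie-breakings | P [Thm. 6] | Yes [Thm. 1] | Yes [Thm. 4] |
| Sequence with steps of type $(2,2)$ | NP-complete [Thm. 7] | No [GMRV26] | No [GMRV26] |

*Table 1: Summary of results.*

A family of two adjacent instances is connected. So Theorem 3 settles the open problem of [GMRV26] on computing Birkhoff's partial order for types $(1,1)$ and $(1,n)$.

The condition is sharp in two senses. First, the robust matchings of a family have the same joins and meets in all members *if and only if* the family extends to a connected one with the same robust matchings (Theorem 2). Second, allowing steps of type $(2,2)$ makes the problem NP-complete, even in one-to-one markets (Theorem 7).

We also consider a one-to-one market that evolves through adjacent instances and must be kept stable. We give an efficient randomized online algorithm that rematches $O(n)$ times as often as the offline optimum, and show that this ratio is optimal (Theorem 8).

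For one-to-one markets, the structural statements come from carrying the $(1,n)$ argument of [GMRV26] along paths. The algorithms need more, because the paths may be exponentially long and are not part of the input. They rest on two ideas.

The first is a local-to-global lemma. Any locally consistent system of options determines a stable matching in each instance, and each agent can compute its own part of that matching. Connectivity then forces all these matchings to coincide, so the algorithm never needs a path.

The second handles agents with exponentially many options. When a path is followed, it suffices to watch the generators of the current sublattice. This leaves only polynomially many events to process.

## 2 Related Work

Mai and Vazirani [MV18] studied robustness to an upward shift in one list. Gangam et al. [GMRV22] allowed a collection of arbitrary single-agent changes to one base instance. The closest work to ours is [GMRV26], and Lemma 3 below is their counting argument extended to bundles. Hardness for unrestricted profiles is studied in [MO19, CNS18, ABG+20].

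Several other tractable notions of robustness are robustness for a particular connected family. The $d$-robust matchings of Chen, Skowron and Sorge [CSS21] correspond to a ball in swap distance. Super-stable matchings correspond to the family of all refinements of preferences with ties. Irving [Irv94] gave an algorithm for them, Spieker [Spi95] the lattice, Hu and Garg [HG21] the polytope, and Kamiyama [Kam22] a matroid generalization. Ronen, Ravi and Kraus [RRK26] perturb the attribute weights of agents on one side. These works use the specific form of their family, whereas we assume only connectivity.

For a single instance with choice functions, we use the theory of Alkan [Alk02], Fleiner [Fle03], and Hatfield and Milgrom [HM05]. The nonexpansiveness argument goes back to Feder [Fed95], and related polytopes are studied in [FZ23]. Our rounding extends that of Teo and Sethuraman [TS98]. Our pruning procedure is arc consistency, which Gent et al. [GIM+01] related to deferred acceptance for one instance.

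Adapting a stable matching to one change of the market is studied in [BCK+20, BEY22]. Our online algorithm handles an arbitrarily long sequence of changes, and uses the perturbed leader method of Kalai and Vempala [KV05].

## 3 Preliminaries

### 3.1 The stable matching problem

A market is a bipartite graph, without isolated vertices, with workers $W$, firms $F$, and a set $E\subseteq W\times F$ of $m$ pairs. For $X\subseteq E$ and an agent $v$, let $X(v)$ be the pairs of $X$ that contain $v$. A subset of $E(v)$ is a *bundle* of $v$. We identify sets with their indicator vectors.

An *instance* $A$ gives each agent a choice function $C_v=C_v^A$, with $C_v(X)\subseteq X$, such that for all bundles $X\subseteq X'$,

$$C_v(X')\cap X\subseteq C_v(X)\quad\text{(substitutability)},\qquad |C_v(X)|\le |C_v(X')|\quad\text{(size monotonicity)}.$$

Algorithms access choice functions through oracles. Write $C_W(X)=\bigcup_w C_w(X(w))$, and define $C_F$ in the same way. Agent $v$ *wants* a pair $e\notin S$ at the bundle $S$ if $e\in C_v(S+e)$. We use two consequences of the axioms.

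- **(C1)** If $C_v(X')\subseteq X\subseteq X'$, then $C_v(X)=C_v(X')$.
- **(C2)** If $C_v(S)=S\subseteq X$ and $v$ wants no pair of $X\setminus S$ at $S$, then $C_v(X)=S$.

For (C1), substitutability gives one inclusion and size monotonicity gives equality. For (C2), substitutability gives $C_v(X)\subseteq S$, and (C1) applies.

A set $M\subseteq E$ is a *stable matching* if $C_v(M(v))=M(v)$ for every $v$, and no pair outside $M$ is wanted by both of its agents at their bundles in $M$. Let $\mathcal M_A$ be the set of stable matchings and $P_A$ its convex hull.

In a *list instance*, each agent has a strict list of acceptable partners and a quota, and chooses its best acceptable pairs up to the quota. A *classical instance* has $n$ agents per side, complete lists and unit quotas. For classical instances, $P_A$ is the feasible region of the usual linear program [Van89].

### 3.2 The lattice of stable matchings and Birkhoff's theorem

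A *ring family* is a family $\mathcal R$ of subsets of a finite set that is closed under union and intersection. Its *relations* are the statements of the forms "$i\in z$", "$i\notin z$" and "$i\in z\Rightarrow j\in z$" that hold for all $z\in\mathcal R$.

Suppose $\mathcal R$ is nonempty. Its *basic members* are its least member and, for each $i$ that occurs, the least member containing $i$. The relations and the basic members can be read off from each other. A set that satisfies the relations is the union of the basic members it contains, so it belongs to $\mathcal R$.

The convex hull of $\mathcal R$ is described by $0\le y\le1$ and the constraints $y_i=1$, $y_i=0$, $y_i\le y_j$ given by the relations. Indeed, any solution $y$ is the average of its *level sets*
$$z_t=\{i: y_i\ge 1-t\},\qquad 0\le t<1,$$
and these satisfy the relations.

Regard a pair $z=(Y,R)$ of subsets of $E$ as a subset of two disjoint copies of $E$. Let $\mathcal R_A$ be the set of fixed points of the deferred acceptance map
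$$\Gamma(Y,R)=\big(R\cup C_W(E\setminus R),\ Y\setminus C_F(Y)\big).$$
Let $\pi$ be the linear map that subtracts the second component from the first. On a fixed point it gives $\pi(Y,R)=Y\setminus R=C_F(Y)=C_W(E\setminus R)$. For stable matchings $M,M'$, define
$$M\vee M'=C_F(M\cup M'),\qquad M\wedge M'=C_W(M\cup M').$$

The next two lemmas collect standard facts. Proofs of statements marked † are in Appendix A.

**Lemma 1.†** *For every instance $A$:*

1. *$\mathcal R_A$ is a nonempty ring family, $\pi(\mathcal R_A)=\mathcal M_A$, and $\pi$ takes unions to joins and intersections to meets.*
2. *Any two stable matchings satisfy $(M\vee M')+(M\wedge M')=M+M'$ as vectors, and $|M(v)|=|M'(v)|$ for every $v$.*
3. *The basic members of $\mathcal R_A$ can be computed in polynomial time.*

**Lemma 2.†** *In a list instance, each agent has at most $2m+1$ different bundles in stable matchings, and these can be listed in polynomial time.*

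Thus $\mathcal M_A$ is a distributive lattice $\mathcal L_A$. We write $M\preceq M'$ if $M\wedge M'=M$, so the least element is worker-optimal. The empty set counts as a sublattice.

A subset $G$ of a sublattice $\mathcal L$ *generates* $\mathcal L$ if every element of $\mathcal L$ is the join of a nonempty subset of $G$. Such a set contains all join-irreducible elements of $\mathcal L$. These form *Birkhoff's partial order*, whose closed sets correspond to the elements of $\mathcal L$ [Bir37]. Hence this order can be computed from $G$ in polynomial time.

By Lemma 1(2), a linear weight function becomes additive on closed sets, up to a constant. So the order supports weighted optimization by a minimum cut [ILG87], as well as enumeration with polynomial delay [GI89].

### 3.3 Robust stable matchings

A *family* $\mathcal U$ is a nonempty set of instances on one market. Its *robust* matchings are $\mathcal M_{\mathcal U}=\bigcap_{A\in\mathcal U}\mathcal M_A$.

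**Definition 1.** Two instances are *adjacent* if their choice functions differ for at most one worker, or differ for at most one firm. A family is *connected* if any two members are joined by a sequence of members in which consecutive ones are adjacent.

A bundle $S$ of $v$ is *safe* if $C_v^B(S)=S$ for all $B\in\mathcal U$. Let $e=(w,f)$, and let $S$ and $T$ be bundles of $w$ and $f$. They are *compatible at $e$* if one of the following holds:

- $e\in S\cap T$;
- $e\notin S\cup T$, and there is no $B\in\mathcal U$ in which $w$ wants $e$ at $S$ and $f$ wants $e$ at $T$.

A matching is robust exactly when its bundles are safe and compatible at every pair. A *conflict oracle* tests safety and compatibility. For classical instances, it answers whether some member has both $f>_w f'$ and $w>_f w'$.

## 4 Results

Section 4.1 proves the lattice theorem and its converse. Section 4.2 gives the algorithm for conflict oracles, and Section 4.3 proves integrality. Section 4.4 gives the algorithms for general choice functions. Section 4.5 proves hardness, and Section 4.6 treats markets that change over time.

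### 4.1 Lattice structure

Adjacency is used only through the following observation.

**Lemma 3.** *Let $A$ and $B$ be adjacent, and let $M,M'\subseteq E$. Suppose that $|M(v)|=|M'(v)|$ for every agent, and that $M(v)=M'(v)$ whenever $C_v^A=C_v^B$. Then $M=M'$.*

*Proof.* By symmetry, assume that $w$ is the only worker who may change. Then $M$ and $M'$ agree outside $E(w)$. Each firm $f$ has at most one pair in $E(w)$, so $|M(f)|=|M'(f)|$ forces agreement on that pair too. ∎

**Definition 2.** A *system* $D$ gives each agent $v$ a set $D_v$ of bundles. It is *consistent* if every $D_v$ is nonempty, all bundles are safe, and for every pair $e$, each bundle of either agent of $e$ is compatible at $e$ with some bundle of the other.

Let $Z$ be the set of pairs that occur in the bundles of a consistent system. By compatibility, $Z(v)=\bigcup_{S\in D_v}S$ for every agent $v$.

**Lemma 4.** *Let $D$ be consistent for a family $\mathcal U$, and let $B\in\mathcal U$. Then $M=C_W^B(Z)$ is stable in $B$. For every agent $v$, the bundle $M(v)$ is determined by $D_v$ and $C_v^B$, and has the same size as every bundle in $D_v$. The same holds for $M'=C_F^B(Z)$.*

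*Proof.* All choices are made in $B$. For a firm $f$, define
$$K_f=\{e\in E(f):\ \text{for every } T\in D_f,\ \text{either } e\in T \text{ or } f \text{ does not want } e \text{ at } T\}.$$
This set depends only on $D_f$ and $C_f$. We will show that $M(f)=C_f(K_f)$.

*Step 1: if $e=(w,f)\notin K_f$, then $e\notin M$ and $w$ does not want $e$ at $M(w)$.* Some $T\in D_f$ omits $e$ and is such that $f$ wants $e$ at $T$. Take $S\in D_w$ compatible with $T$ at $e$. Then $e\notin C_w(S+e)$, so $e\notin C_w(Z(w)+e)$ by substitutability. By (C1), $C_w(Z(w)+e)=C_w(Z(w))=M(w)$. Thus $e\notin M$, and (C1) also gives $C_w(M(w)+e)=M(w)$.

*Step 2: $M(f)\subseteq C_f(K_f)$.* By (C2), $C_f(T\cup K_f)=T$ for every $T\in D_f$. A pair $e\in M(f)$ lies in some $T\in D_f$, so it is chosen from $T\cup K_f$. It lies in $K_f$ by Step 1. By substitutability it is chosen from $K_f$.

*Step 3: counting.* For every $T\in D_f$, size monotonicity gives
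$$|M(f)|\le|C_f(K_f)|\le|C_f(T\cup K_f)|=|T|=|C_f(T)|\le|C_f(Z(f))|=|M'(f)|.$$
Exchanging the two sides gives $|M'(w)|\le|S|\le|M(w)|$ for every worker $w$ and every $S\in D_w$. Summing over firms and over workers yields $|M|\le|M'|\le|M|$. So every inequality is an equality. This proves the claim about sizes and shows that $M(f)=C_f(K_f)$. For workers, $M(w)=C_w(Z(w))$ by definition.

*Step 4: stability.* Each $M(v)$ is a value of $C_v$, so $C_v(M(v))=M(v)$ by (C1). Let $e=(w,f)\notin M$. If $e\in K_f$, then $f$ does not want $e$ at $M(f)=C_f(K_f)$, by (C1). Otherwise $w$ does not want $e$, by Step 1.

The statements about $M'$ follow by symmetry. ∎

**Lemma 5.** *If $\mathcal U$ is connected and $D$ is consistent, then $C_W^B(Z)$ and $C_F^B(Z)$ do not depend on $B\in\mathcal U$, and both are robust.*

*Proof.* For adjacent members $A$ and $B$, Lemma 4 shows that $C_W^A(Z)$ and $C_W^B(Z)$ satisfy the hypotheses of Lemma 3. So they are equal. By connectivity, all members give the same matching, and it is stable in each of them. The argument for $C_F$ is the same. ∎

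**Theorem 1.** *If $\mathcal U$ is connected, then $\mathcal M_{\mathcal U}$ is a sublattice of $\mathcal L_A$ for every $A\in\mathcal U$, and its join and meet do not depend on $A$.*

*Proof.* For robust $M_1$ and $M_2$, the system $D_v=\{M_1(v),M_2(v)\}$ is consistent, and $Z=M_1\cup M_2$. Apply Lemma 5. ∎

Connectivity accounts for every occurrence of this structure.

**Theorem 2.** *For any family $\mathcal U$, the following are equivalent.*

1. *The join and the meet of any two robust matchings are the same in all members of $\mathcal U$.*
2. *There is a connected family $\mathcal U'\supseteq\mathcal U$ with $\mathcal M_{\mathcal U'}=\mathcal M_{\mathcal U}$.*

*Proof.* Theorem 1 shows that (2) implies (1). Assume (1). Fix $A\in\mathcal U$, and let $Z$ be the union of all robust matchings. For $B\in\mathcal U$, let $\widehat B$ be the instance in which firms choose as in $B$ and each worker uses $X\mapsto C_w^A(X\cap Z)$. These functions satisfy both axioms.

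Let $\mathcal U'$ consist of $\mathcal U$ and all the $\widehat B$. The instances $B$ and $\widehat B$ differ only at workers, and any two of the $\widehat B$ differ only at firms. So $\mathcal U'$ is connected.

It remains to show that each $M\in\mathcal M_{\mathcal U}$ is stable in $\widehat B$. Every agent chooses its whole bundle, and no worker wants a pair outside $Z$. Let $e\in Z\setminus M$, say $e\in M'\in\mathcal M_{\mathcal U}$. By Lemma 1(2) and assumption (1), $e$ lies in $C_W^B(M\cup M')$ or in $C_F^A(M\cup M')$.

In the first case, the worker of $e$ wants it in $B$, by substitutability. Since $M$ is stable in $B$, the firm does not want it in $B$, and hence not in $\widehat B$. In the second case, the firm wants $e$ in $A$. So the worker does not want it in $A$, and hence not in $\widehat B$. ∎

Condition (1) asks for more than being a sublattice in each member. An example in [GMRV26] is a sublattice of both lattices, but with different operations.

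### 4.2 Optimal matchings and Birkhoff's partial order

Lemma 5 reduces the search for a robust matching to the search for a consistent system, which can be done greedily.

> **Algorithm 1.** *Input:* a system $D$, a member $A$, and a conflict oracle.
>
> 1. Delete all bundles that are not safe.
> 2. While some bundle in some $D_v$ has, at some $e\in E(v)$, no compatible bundle left at the other agent of $e$, delete it.
> 3. If some $D_v$ is empty, report failure. Otherwise output $C_W^A(Z)$, where $Z$ is the union of the remaining bundles.

**Theorem 3.** *Let $\mathcal U$ be a connected family, given by a conflict oracle and one member $A$ that is a list instance. In time polynomial in $m$, one can decide whether a robust matching exists and, if so, compute Birkhoff's partial order of $\mathcal M_{\mathcal U}$.*

*Proof.* Let $D_v$ consist of the bundles of $v$ in stable matchings of $A$. By Lemma 2, Algorithm 1 runs in polynomial time on this system and on its subsystems.

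Consider a robust matching $N$ whose bundles are all in the input system. None of them is ever deleted, because they are safe and compatible with each other. So failure means that no such $N$ exists. If the algorithm does not fail, the remaining system is consistent, and the output $M$ is robust by Lemma 5. Moreover $N\subseteq Z$, so (C1) gives $C_W^A(M\cup N)=M$, that is, $M\preceq N$. One run on the full system therefore decides existence and finds the worker-optimal robust matching.

Next, for each firm $f$ and each $T\in D_f$, run the algorithm with $D_f$ replaced by $\{T\}$. If it succeeds, call the output $M^{f,T}$. Its bundle at $f$ is contained in $T$ and has size $|T|$ by Lemma 4, so it equals $T$. Thus $M^{f,T}$ is the least robust matching that gives $T$ to $f$.

These matchings generate $\mathcal M_{\mathcal U}$. To see this, let $M$ be robust and put $N=\bigvee_f M^{f,M(f)}$. For each firm $f$ we have $M^{f,M(f)}\preceq N\preceq M$. The first relation gives $C_f(M(f)\cup N(f))=N(f)$, and the second gives $C_f(M(f)\cup N(f))=M(f)$. Hence $N=M$. ∎

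The algorithm does not verify connectivity or construct any path. Its number of steps and oracle calls is bounded independently of the size of the family.

### 4.3 Integrality of the polytope

Let $y\in\operatorname{conv}\mathcal R_A$ have level sets $z_t=(Y_t,R_t)$. The *rounding* of $y$ is the right-continuous step function $M_t=\pi(z_t)$ on $[0,1)$. Each $M_t$ is stable in $A$, and $\pi(y)=\int_0^1M_t\,dt$.

**Lemma 6.** *Let $A$ and $B$ be adjacent. If $y\in\operatorname{conv}\mathcal R_A$ and $y'\in\operatorname{conv}\mathcal R_B$ satisfy $\pi(y)=\pi(y')$, then their roundings $M_t$ and $M'_t$ are equal.*

*Proof.* Put $x=\pi(y)$. By Lemma 1(2), both $|M_t(v)|$ and $|M'_t(v)|$ equal $\sum_{e\in E(v)}x_e$. By Lemma 3, it suffices to prove agreement at each agent whose choice function is unchanged.

Let $w$ be such a worker. Suppose the roundings differ at $w$, and let $s$ be the first time at which they do. On $E(w)$, the integrals $\int_s^1M_t\,dt$ and $\int_s^1M'_t\,dt$ are equal. Let $X$ be their common support. Since $R_t$ increases with $t$,
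$$M_s(w)\subseteq X\subseteq E(w)\setminus R_s.$$
As $M_s=C_W(E\setminus R_s)$, property (C1) gives $M_s(w)=C_w(X)$. In the same way $M'_s(w)=C_w(X)$, a contradiction.

Let $f$ be an unchanged firm. Suppose the roundings differ at $f$, and let $s$ be the supremum of the times at which they do. On $E(f)$, their integrals over $[0,s)$ are equal. Let $X$ be the common support. For all $t<s$ close enough to $s$, we have $M_t(f)\subseteq X\subseteq Y_t(f)$, because $Y_t$ increases. As $M_t=C_F(Y_t)$, we get $M_t(f)=C_f(X)$. Likewise $M'_t(f)=C_f(X)$, contradicting the choice of $s$. ∎

**Theorem 4.** *If $\mathcal U$ is connected, then $\bigcap_{A\in\mathcal U}P_A=\operatorname{conv}\mathcal M_{\mathcal U}$.*

*Proof.* Let $x$ lie in every $P_A$. For each $A$, choose $y_A\in\operatorname{conv}\mathcal R_A$ with $\pi(y_A)=x$. By Lemma 6 and connectivity, all the $y_A$ have the same rounding. Its matchings are therefore robust, and they average to $x$. The reverse inclusion is immediate. ∎

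### 4.4 Algorithms for general choice functions

An agent with a general choice function may have exponentially many stable bundles, so Algorithm 1 need not be efficient. Instead we shrink a ring family step by step.

**Lemma 7.** *Let $\mathcal R\subseteq\mathcal R_A$ be a nonempty ring family, given by its relations, and let $B$ be an instance. Suppose there is a connected family $\mathcal V\ni A$ such that $\pi(\mathcal R)\subseteq\mathcal M_{\mathcal V}$ and $B$ is adjacent to a member of $\mathcal V$. Then*
$$\mathcal R'=\{z\in\mathcal R:\pi(z)\in\mathcal M_B\}$$
*is a ring family. One can test whether it is empty, and compute its relations, in polynomial time and without access to $\mathcal V$.*

*Proof.* The family $\mathcal V\cup\{B\}$ is connected, and $\mathcal R'$ consists of those $z\in\mathcal R$ whose image is robust for it. So $\mathcal R'$ is a ring family by Theorem 1. We claim that
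$$\operatorname{conv}\mathcal R'=\{y\in\operatorname{conv}\mathcal R:\ \pi(y)=\pi(y')\text{ for some }y'\in\operatorname{conv}\mathcal R_B\}.$$

The inclusion from left to right is clear. If $y$ is in the right side, then $\pi(y)\in P_I$ for every $I\in\mathcal V\cup\{B\}$. Take $y_A=y$ in the proof of Theorem 4. It shows that the matchings in the rounding of $y$ are stable in $B$. So the level sets of $y$ belong to $\mathcal R'$, which proves the claim.

By Section 3.2 and Lemma 1(3), the right side is given by an explicit linear program of polynomial size. Linear programming then tests emptiness and each of the $O(m^2)$ possible relations. ∎

**Theorem 5.** *For a connected family given as a list of $k$ instances, one can decide whether a robust matching exists, and compute Birkhoff's partial order, in time polynomial in $k$ and $m$. The list is assumed to be ordered so that each instance after the first is adjacent to an earlier one.*

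*Proof.* Start with $\mathcal R_A$ for the first instance $A$, and apply Lemma 7 to each later instance in turn. The images of the final basic members generate $\mathcal M_{\mathcal U}$. ∎

We now turn to families defined by an uncertain parameter. A function $u$ from bundles to real numbers is a *gross substitutes valuation*, equivalently an M♮-concave function [FY03], if for all $S,T$ and $e\in S\setminus T$,
$$u(S)+u(T)\le\max\Big\{u(S-e)+u(T+e),\ \max_{e'\in T\setminus S}\big[u(S-e+e')+u(T+e-e')\big]\Big\}.$$
Adding a linear function preserves this property. We use two known facts.

- **(G1)** A set $S\subseteq X$ maximizes $u$ over the subsets of $X$ if no addition, deletion or exchange of one element within $X$ increases $u$. A maximizer can be found with polynomially many evaluations [Mur03].
- **(G2)** If the maximizer over the subsets of $X$ is unique for every $X$, then the resulting choice function is substitutable and size monotone [MY15].

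If every move in (G1) strictly decreases $u$, then $S$ is the unique maximizer. To see this, apply (G1) after adding a small linear function that is negative on $S$ and positive elsewhere.

Let $\Theta\subseteq\mathbb R^d$ be nonempty, and let $u_v(\cdot\,;\theta)$ be a gross substitutes valuation for every agent $v$ and every $\theta\in\Theta$. For example, $u_v$ may be a sum of uncertain pair utilities, minus a large multiple of the amount by which a quota is exceeded. The parameter $\theta$ is shared by all agents.

Let $\mathcal U(\theta)$ be the set of instances in which every $C_v(X)$ maximizes $u_v(\cdot\,;\theta)$ over the subsets of $X$. Put $\mathcal U(\Theta)=\bigcup_{\theta\in\Theta}\mathcal U(\theta)$. A matching is robust for this family if it is stable for every parameter value, however ties are broken.

**Lemma 8.** *If $\Theta$ is topologically connected and each $u_v(S;\theta)$ is continuous in $\theta$, then $\mathcal U(\Theta)$ is connected.*

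*Proof.* Adding small generic linear functions and applying (G2) shows that $\mathcal U(\theta)$ is nonempty. It is a product over the agents, so it is connected. Strict inequalities between values persist near $\theta$, so $\mathcal U(\theta')\subseteq\mathcal U(\theta)$ for all $\theta'\in\Theta$ near $\theta$. The component of $\mathcal U(\Theta)$ that contains $\mathcal U(\theta)$ is therefore a locally constant function of $\theta$, and hence constant. ∎

For $M\subseteq E$, let $\Phi(M)$ be the set of parameters at which at least one of the following holds.

- **(a)** For some $v$ and some $e\in M(v)$, we have $u_v(M(v)-e)\ge u_v(M(v))$.
- **(b)** For some $e\notin M$, each of the two agents $v$ of $e$ has a bundle $S_v$ with $u_v(S_v)\ge u_v(M(v))$, where $S_v$ is $M(v)+e$ or $M(v)+e-e'$ for some $e'\in M(v)$.

**Lemma 9.** *Let $\theta\in\Theta$. If $\theta\notin\Phi(M)$, then $M$ is stable in every member of $\mathcal U(\theta)$. If $\theta\in\Phi(M)$, then every member of $\mathcal U(\theta)$ is adjacent to one in which $M$ is unstable.*

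*Proof.* If (a) fails, the strict form of (G1) makes $M(v)$ the unique maximizer among its own subsets. If (b) also fails, then each $e\notin M$ has an agent $v$ for which $M(v)$ is the unique maximizer among the subsets of $M(v)+e$. This proves the first statement.

If (a) holds, break the ties of $v$ by a small generic linear function that is negative on $e$. Then $C_v(M(v))\ne M(v)$.

If only (b) holds, break the ties of both agents of $e$ by a small generic linear function that is positive and largest on $e$. Each of them now strictly prefers $S_v$ to $M(v)$, and $M(v)$ to its proper subsets. So both want $e$.

In either case, at most one worker and at most one firm have changed. ∎

**Theorem 6.** *Let $\Theta$ be a nonempty rational polytope or a rational ellipsoid in $\mathbb R^d$. Suppose that $u_v(\cdot\,;\theta)$ is a gross substitutes valuation for all $v$ and all $\theta\in\Theta$. Suppose also that each $u_v(S;\theta)$ is affine in $\theta$, with $\beta$-bit integer coefficients supplied by an oracle. Then one can decide whether $\mathcal U(\Theta)$ has a robust matching, and compute Birkhoff's partial order, in time polynomial in $m$, $d$, $\beta$ and the encoding length of $\Theta$.*

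> **Algorithm 2.** Fix a rational $\theta_0\in\Theta$ and $A\in\mathcal U(\theta_0)$. Set $\mathcal R=\mathcal R_A$, and repeat the following.
>
> 1. If $\mathcal R$ is empty, report that there is no robust matching. Otherwise let $G$ be the images under $\pi$ of its basic members.
> 2. If $\Theta\cap\Phi(M)=\emptyset$ for all $M\in G$, output $G$. Otherwise choose $\theta_1$ in one of these sets, and put $\theta_t=(1-t)\theta_0+t\theta_1$.
> 3. Find the least $\tau\in[0,1]$ such that $\theta_\tau\in\Phi(M^*)$ for some $M^*\in G$.
> 4. If $\tau=0$, let $B^-=A$. Otherwise choose $0\le s<\tau$ with $\mathcal U(\theta_s)\subseteq\mathcal U(\theta_\tau)$, and choose $B^-\in\mathcal U(\theta_s)$.
> 5. Use Lemma 9 to find $B\in\mathcal U(\theta_\tau)$, adjacent to $B^-$, in which $M^*$ is unstable. Replace $\mathcal R$ by $\{z\in\mathcal R:\pi(z)\in\mathcal M_B\}$.

*Proof of Theorem 6.* We first check that Lemma 7 applies in Step 5. If $\tau=0$, take $\mathcal V=\{A\}$. Otherwise take $\mathcal V=\bigcup_{0\le t\le s}\mathcal U(\theta_t)$. This family contains $A$ and $B^-$, and it is connected by Lemma 8. By the choice of $\tau$ and Lemma 9, every matching in $G$ is robust for $\mathcal V$. Since $G$ generates $\pi(\mathcal R)$, Theorem 1 shows that all of $\pi(\mathcal R)$ is robust for $\mathcal V$, as required.

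*Correctness.* Each $B$ belongs to $\mathcal U(\Theta)$, because $\Theta$ is convex. So $\pi(\mathcal R)$ always contains every robust matching. If the algorithm stops in Step 2, then all matchings in $G$ are robust. By Lemma 8 and Theorem 1, so are all matchings in $\pi(\mathcal R)$. Hence $G$ generates the set of robust matchings.

*Number of rounds.* Each round removes a member of $\mathcal R$, and so creates a new relation. There are $O(m^2)$ possible relations, and hence $O(m^2)$ rounds.

*Time per round.* The set $\Phi(M)$ is a union of $O(m^3)$ closed polyhedra, each defined by at most two inequalities. For a polytope, Step 2 is linear programming. For an ellipsoid, it amounts to minimizing a positive definite quadratic function subject to two inequalities. The minimizer is rational and is found by trying the four possible sets of tight constraints. Step 3 solves linear inequalities in one variable.

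Thus $\theta_1$ and $\tau$ have polynomial bit length, with a bound that does not depend on the round. Nonzero differences between values at $\theta_\tau$ are at least $2^{-\mathrm{poly}}$, and their slopes along the segment are at most $2^{\mathrm{poly}}$. So Step 4 can take $s=\tau-2^{-\mathrm{poly}}$.

For the same reason, all tie-breaking can use coefficients $\pm\varepsilon2^{-i}$ with $\varepsilon=2^{-\mathrm{poly}}$, where $i$ numbers the pairs in a suitable order. These coefficients have distinct subset sums. The resulting choice functions can be evaluated in polynomial time by (G1). ∎

### 4.5 Steps that change two agents on each side

**Theorem 7.** *It is NP-complete to decide whether classical instances $A_1,\dots,A_k$ have a common stable matching. This holds even if consecutive instances differ for at most two workers and two firms, each of whom swaps two neighboring entries of its list.*

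*Proof.* Membership in NP is clear. We reduce from 3-SAT, using the gadget in Table 2. Every list continues with all remaining agents of the other side, in a fixed order.

| Worker | Straight | Twisted | Firm | Straight | Twisted |
|---|---|---|---|---|---|
| 1 | a b c | **b a** c | a | 3 2 1 | 3 **1 2** |
| 2 | b a d | **a b** d | b | 4 1 2 | 4 **2 1** |
| 3 | c a | c a | c | 1 3 | 1 3 |
| 4 | d b | d b | d | 2 4 | 2 4 |

*Table 2: The gadget. Twisting it is one permitted step.*

The gadget has three *states*:
$$N_1=\{1a,2b,3c,4d\},\qquad N_2=\{1b,2a,3c,4d\},\qquad N_3=\{1c,2d,3a,4b\}.$$
Each is stable under both the straight and the twisted lists.

Let $A_1$ have one straight gadget for each variable and each clause. Using $N_1$ everywhere gives all workers their first choice, and using $N_3$ everywhere gives all firms theirs. Every stable matching lies between these two, so it uses only displayed pairs. The only other perfect matchings of a gadget on these pairs are $\{1c,2b,3a,4d\}$ and $\{1a,2d,3c,4b\}$. They are blocked by $(1,b)$ and $(2,a)$, respectively. So the stable matchings of $A_1$ are exactly the choices of a state $\sigma(G)\in\{1,2,3\}$ for each gadget $G$.

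Take distinct gadgets $G$ and $H$. Let $w$ be worker 1 of $G$, and let $f$ be firm $a$ of $H$. The following placements test the states.

- If $f$ is placed just after the first entry of $w$, then $w$ wants $f$ exactly when $\sigma(G)\ne1$. If $G$ is twisted, the condition is $\sigma(G)\ne2$.
- If $f$ is placed just after the second entry of $w$, then $w$ wants $f$ exactly when $\sigma(G)=3$.
- If $w$ is placed just after the second entry of $f$, then $f$ wants $w$ exactly when $\sigma(H)=1$. If $H$ is twisted, the condition is $\sigma(H)=2$.
- If $w$ is placed first in the list of $f$, then $f$ always wants $w$.

An *excursion* starts at $A_1$ and twists $G$ and $H$ as needed, one at a time. It then moves $f$ and $w$ up to chosen positions by single swaps, and finally undoes all these steps. For a choice of states, the only pair that can block during the excursion is $(w,f)$. It blocks at some point exactly when both chosen conditions hold. So an excursion forbids precisely the conjunction of one condition on $G$ and one on $H$.

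For a variable gadget $V$, read state 1 as true and state 2 as false. Concatenate excursions that forbid the following:

- $\sigma(V)=3$, for each variable $V$;
- $\sigma(V)\ne i$ together with $\sigma(K)=j$, whenever $j\in\{1,2\}$ and the $j$-th literal of clause $K$ is satisfied by state $i$ of $V$;
- $\sigma(K)=3$ together with $\sigma(V)=i$, whenever the third literal of $K$ is falsified by state $i$ of $V$.

The resulting sequence has polynomial length. Its common stable matchings are exactly the truth assignments together with a choice of one true literal in each clause. ∎

### 4.6 Markets that change over time

Suppose classical instances $A_1,A_2,\dots$ arrive one at a time, with consecutive instances adjacent. The sequence is fixed in advance but unknown. After seeing $A_t$, an algorithm must choose $M_t\in\mathcal M_{A_t}$. Its cost is the number of times it announces a new matching, counting the first. Let OPT be the least cost achievable with knowledge of the whole sequence.

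**Theorem 8.†** *OPT can be computed in polynomial time. There is a randomized online algorithm, with expected polynomial time per step, whose expected cost is $O(n)\cdot\mathrm{OPT}$. Every randomized online algorithm has competitive ratio $\Omega(n)$, even if each step is a single swap.*

The algorithm draws random weights on the pairs and holds the heaviest matching that has been stable throughout the current phase. Theorem 3 makes this computable.

**Open Problem.** Determine the optimal competitive ratio when the cost is the number of pairs that are broken.

**Open Problem.** Replace the linear programs in Lemma 7 by a combinatorial procedure in the style of deferred acceptance.

## Appendix A Omitted Proofs

**Proof of Lemma 1.** Substitutability makes $\Gamma$ monotone, so it has a fixed point. Size monotonicity gives
$$|\Gamma(z')|-|\Gamma(z)|\le|z'|-|z|\qquad\text{whenever } z\subseteq z'.\tag{1}$$

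*Part 1.* For fixed points $z$ and $z'$, monotonicity gives $\Gamma(z\cup z')\supseteq z\cup z'$ and $\Gamma(z\cap z')\subseteq z\cap z'$. Comparing each with $z$ in (1) shows that both are equalities.

Let $(Y,R)$ be a fixed point and $M=Y\setminus R$. By (C1), every agent chooses its whole bundle in $M$, no firm wants a pair of $R$, and no worker wants a pair outside $Y$. So $M$ is stable. Conversely, given a stable $M$, let $R$ be the pairs outside $M$ that their firm does not want. By (C2), $C_F(M\cup R)=M=C_W(E\setminus R)$, so $(M\cup R,R)$ is a fixed point.

If fixed points $(Y,R)$ and $(Y',R')$ have images $M$ and $M'$, then substitutability gives $C_F(Y\cup Y')\subseteq M\cup M'$. By (C1), $C_F(Y\cup Y')=M\vee M'$. The argument for meets uses $C_W$ and the sets $E\setminus R$ and $E\setminus R'$ in the same way.

*Part 2.* The identity follows from the linearity of $\pi$. If $z\subseteq z'$ are fixed points with images $M$ and $M'$, then $|M(f)|\le|M'(f)|$ for all firms and $|M(w)|\ge|M'(w)|$ for all workers. Summing forces equality. Two arbitrary fixed points are compared through their union.

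*Part 3.* Start from $z=\emptyset$ or $z=\{i\}$, and replace $z$ by $z\cup\Gamma(z)$ until $\Gamma(z)\subseteq z$. By monotonicity, any fixed point $z^*$ that contains the starting set contains the final $z$. If such a $z^*$ exists, then (1) applied to $z\subseteq z^*$ gives $|\Gamma(z)|\ge|z|$. So $z$ is the least such fixed point. ∎

**Proof of Lemma 2.** Fix an agent $v$. Its stable bundles have equal size, which we may assume is positive. Let $M$ and $M'$ be stable, let $X=M(v)\cup M'(v)$, and let $e$ be the worst pair of $X$ for $v$. One of $(M\vee M')(v)$ and $(M\wedge M')(v)$ is $C_v(X)$. Call the other $S$.

If $e\in C_v(X)$, then $C_v(X)=X$, so $M(v)=M'(v)$ by size. By Lemma 1(2), this happens whenever $e$ lies in both bundles. Hence a stable bundle is determined by its worst pair.

If $e\notin C_v(X)$, then $e\in S\subseteq X$ by Lemma 1(2). So $S$ is whichever of $M(v)$ and $M'(v)$ contains $e$, and $C_v(X)$ is the other.

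In both cases $(M\vee M')(v)\in\{M(v),M'(v)\}$. Every stable matching is a join of images of basic members of $\mathcal R_A$. So each stable bundle of $v$ occurs in one of these at most $2m+1$ images. ∎

**Proof of Theorem 8.** Divide the sequence greedily into *phases*, each a maximal interval of instances with a common stable matching. Any schedule divides the sequence into intervals with a common stable matching, and the greedy division uses the fewest. So OPT is the number of phases. Every interval is a connected family with an evident conflict oracle, so Theorem 3 detects the start of each new phase online.

*Upper bound.* At the start of a phase, draw independent weights $\gamma_e$ with $\Pr[\gamma_e=j]=2^{-j-1}$ for $j\ge0$. The *leader* of a set of matchings is its heaviest member, with ties broken lexicographically. At each step, output the leader of the matchings that have been stable throughout the phase so far. It can be computed by Theorem 3 and weighted optimization.

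A matching is unstable in an instance exactly when it contains two pairs $(w,f')$ and $(w',f)$ with $f>_wf'$ and $w>_fw'$. Impose these prohibitions one at a time, in order of arrival. This gives sets
$$\mathcal K_0\supseteq\mathcal K_1\supseteq\dots\supseteq\mathcal K_r\ne\emptyset$$
that do not depend on $\gamma$. Here $\mathcal K_0$ is the set of stable matchings of the first instance of the phase, and $\mathcal K_i$ is obtained by removing the matchings that contain both of two pairs $e_i,e'_i$.

Let $V_i$ be the maximum weight in $\mathcal K_i$. Let $\mathcal E_i$ be the event that the leader of $\mathcal K_{i-1}$ contains both $e_i$ and $e'_i$. The number of changes within the phase is at most the number of these events that occur.

Take $\gamma\in\mathcal E_i$ and add 1 to the weights of $e_i$ and $e'_i$. This raises $V_{i-1}$ by 2 and $V_i$ by at most 1, so afterwards $V_{i-1}-V_i\ge1$. The map is injective and multiplies probabilities by $1/4$. Therefore
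$$\sum_i\Pr[\mathcal E_i]\le4\sum_i\mathbb E[V_{i-1}-V_i]\le4\,\mathbb E[V_0].$$

A classical instance has at most $c^n$ stable matchings, for an absolute constant $c$ [KOW18]. Since $\mathbb E[(4/3)^{\gamma_e}]=3/2$, Jensen's inequality gives
$$(4/3)^{\mathbb E[V_0]}\le\sum_{M\in\mathcal K_0}\mathbb E\big[(4/3)^{\gamma(M)}\big]\le(3c/2)^n.$$
So each phase has expected cost $O(n)$.

*Lower bound.* Use $\lfloor n/2\rfloor$ disjoint blocks whose lists begin
$$1:a\,b,\qquad 2:b\,a,\qquad a:2\,1,\qquad b:1\,2.$$
If $n$ is odd, add a worker and a firm who rank each other first. Each block has two stable matchings. Swapping the first two entries of $a$ forces $\{1a,2b\}$, and swapping those of 1 forces $\{1b,2a\}$.

In one round, visit each block in turn, perform one of these two swaps uniformly at random, and undo it. The forced states together are stable throughout the round, so OPT is at most the number of rounds. An online algorithm must change its matching with probability at least $1/2$ at each block. Its expected cost is therefore at least $\lfloor n/2\rfloor/2$ per round. ∎
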